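\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\OT}{OT}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Undecidability of mass transport for supermodular capacities]{The Undecidability of Kantorovich's Mass Transport Problem for Supermodular Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no algorithm solves Kantorovich's problem over supermodular plans, even when the target is a probability measure and the source is a polynomial in finitely many uniform measures on subintervals of $[0,1]$. For the quadratic cost and the Lebesgue target, it is undecidable whether the optimal cost is close to zero or close to the cost of independent transport, even for sources arbitrarily close to Lebesgue measure. For one fixed Lipschitz cost and a fair coin as target, the optimal costs are exactly the lower semicomputable numbers in $[0,1]$, and the validity of Kantorovich duality is undecidable. The last fact extends to $k$-monotone sources and plans, for every finite $k\geq2$.
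\end{abstract}
\maketitle

\section{Introduction}

In 1942 Kantorovich \cite{K1942} turned the transport of masses into a linear problem. Let $\mu$ and $\nu$ be Borel probability measures on compact metric spaces $X$ and $Y$, and let $c:X\times Y\rightarrow[0,\infty)$ be continuous. One looks for
\[
\OT_{c}(\mu,\nu)=\min_{\gamma}\int_{X\times Y}c\,d\gamma ,
\]
where $\gamma$ runs over the probability measures with marginals $\mu$ and $\nu$. By the duality theorem, this number is also the supremum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over the continuous functions with $\varphi(x)+\psi(y)\leq c(x,y)$. It can be found to any accuracy by discretizing the marginals and solving a finite linear program. See Villani \cite{Vil}.

In decision theory, incomplete knowledge of a distribution is commonly described by a supermodular capacity, and expectations become Choquet integrals \cite{Ch,Sch,Denn}. Gal and Niculescu \cite{GN} asked how much of transport theory survives in this setting. Given supermodular capacities $\mu$ and $\nu$, let $\Pi_{\operatorname{Ch}^{\ast}}(\mu,\nu)$ be the set of \emph{supermodular plans}, that is, of supermodular capacities $\pi$ on $X\times Y$ such that
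\[
\pi(A\times Y)=\mu(A)\quad\text{and}\quad\pi(X\times B)=\nu(B)
\]
for all Borel sets $A$ and $B$. The optimal cost and the dual value are
\begin{align*}
V_{c}(\mu,\nu)&=\inf_{\pi\in\Pi_{\operatorname{Ch}^{\ast}}(\mu,\nu)}\Cost(\pi),\qquad\text{where }\Cost(\pi)=(C)\int_{X\times Y}c\,d\pi,\\
D_{c}(\mu,\nu)&=\sup\Big\{(C)\int_{X}\varphi\,d\mu+(C)\int_{Y}\psi\,d\nu:\ \varphi(x)+\psi(y)\leq c(x,y)\Big\},
\end{align*}
with $\varphi$ and $\psi$ continuous. The superadditivity of the Choquet integral gives $D_{c}\leq V_{c}$. Equality is stated at the end of \cite{GN}, but it can fail already on three points (Remark \ref{rem:three}). This leaves the question of what the optimal cost is.

The neighboring problems are better understood. When all capacities are allowed as plans and the spaces are finite, the problem was studied by Torra \cite{Torra} and solved explicitly by Ghossoub, Saunders and Zhang \cite{GSZ}. Belief functions are treated by Lorenzini, Petturiti and Vantaggi \cite{LPV}, and contaminated probabilities by Caprio \cite{Caprio}. The coupling theorem of B\'{e}rczi, Geh\'{e}r, Imolay, Lov\'{a}sz, Maga and Schwarcz \cite{BGILMS} shows, after conjugation, that supermodular plans always exist on finite spaces.

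Our purpose is to show that no formula for $V_{c}$ can be evaluated by an algorithm. This happens for very regular data. The target $\nu$ will be a probability measure, and the source will be a \emph{polynomial capacity}
\[
\mu(A)=\Phi\big(P_{1}(A),\dots,P_{m}(A)\big),
\]
where $\Phi$ is a polynomial with rational coefficients and the $P_{i}$ are the uniform probabilities on disjoint rational subintervals of $[0,1]$. Let $\lambda$ be Lebesgue measure on $[0,1]$. From a rational $\varepsilon>0$ and a program which may toss coins we compute a supermodular polynomial capacity $\mu$, with $|\mu-\lambda|\leq\varepsilon$, such that
\begin{equation}
\Big|V_{c}(\mu,\nu)-\omega\int c\,d(\lambda\otimes\nu)-(1-\omega)\OT_{c}(\lambda,\nu)\Big|\leq(1+L)\varepsilon. \label{main}
\end{equation}
Here $\omega$ is \emph{the probability that the program halts}. The estimate holds for all probability measures $\nu$ and all continuous costs $0\leq c\leq1$ that are $L$-Lipschitz in $x$.

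The background is collected in Section 2. In Section 3 we represent systems of linear functional relations by the decompositions of a polynomial capacity, and in Section 4 we encode a program by such a system. The estimate (\ref{main}) is Theorem \ref{thm:main} in Section 5. For $c(x,y)=|x-y|^{2}$ and $\nu=\lambda$, it shows that no algorithm can tell $V_{c}\leq\varepsilon$ from $V_{c}\geq1/6-\varepsilon$. Theorem \ref{thm:plans} gives a single $\mu$ for which $V_{c}\leq\varepsilon$, although every computable supermodular plan costs at least $1/6-\varepsilon$. In Section 6 we fix a piecewise linear cost and a two-point target, and find the duality gap exactly. It follows that the optimal costs are precisely the lower semicomputable numbers in $[0,1]$ (Theorem \ref{thm:values}). Finally, duality is undecidable for $k$-monotone sources and plans whenever $2\leq k<\infty$ (Theorem \ref{thm:k}), whereas for $k=\infty$ it holds.

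The closest negative result known to us is due to Lee, Boche and Kutyniok \cite{LBK}. They show that optimal potentials in a classical transport problem cannot be selected computably from real input data. Their obstruction is a discontinuity of the optimizer. Here the input is a finite list of rational numbers, and the optimal value itself is not computable. The form of Theorem \ref{thm:values} is modelled on the description of the entropies of shifts of finite type by Hochman and Meyerovitch \cite{HM}. Two of our tools are standard: a vanishing second difference passes to every summand, as in the study of extreme supermodular functions \cite{Shapley,SK,LPP}, and a counter with value $a$ can be stored as the point $2^{-a}$, as in the theory of hybrid systems \cite{HKPV}.

\section{Preliminaries on capacities and counter machines}

All set functions below are defined on the Borel sets of a compact metric space and vanish at $\emptyset$. We write $\Delta_{H}\eta(A)=\eta(A\cup H)-\eta(A)$.

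\begin{definition}
A set function $\eta$ is \emph{$k$-monotone} if $\Delta_{H_{1}}\cdots\Delta_{H_{j}}\eta(A)\geq0$ for $1\leq j\leq k$ and all pairwise disjoint sets $A,H_{1},\dots,H_{j}$. A \emph{capacity} is a $1$-monotone set function of total mass $1$. If $\eta$ and $\mu-\eta$ are both $2$-monotone, then $\eta$ is a \emph{summand} of $\mu$.
\end{definition}

Thus $2$-monotone means nondecreasing and \emph{supermodular}:
\[
\eta(A)+\eta(A')\leq\eta(A\cup A')+\eta(A\cap A').
\]
Such a function is superadditive on disjoint sets. The Choquet integral of a bounded Borel function $f\geq0$ is
\[
(C)\int f\,d\eta=\int_{0}^{\infty}\eta(\{f\geq t\})\,dt .
\]
It extends to signed functions by the rule that adding a constant $a$ to $f$ adds $a$ times the total mass to the integral.

In \cite{GN} the plans are also required to be upper continuous. This makes no difference here. Our lower bounds hold for all supermodular plans, and the plans we construct are continuous along monotone sequences of sets.

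\begin{lemma}
\label{lem:split}Let $\nu$ be a probability measure and $\pi\in\Pi_{\operatorname{Ch}^{\ast}}(\mu,\nu)$. Then
\[
\pi(E)=\pi\big(E\cap(X\times B)\big)+\pi\big(E\setminus(X\times B)\big)
\]
for all Borel sets $E\subset X\times Y$ and $B\subset Y$. In particular, $\pi_{B}(A)=\pi(A\times B)$ is a summand of $\mu$ which depends additively on $B$.
\end{lemma}

\begin{proof}
Put $T=X\times B$. By supermodularity,
\begin{align*}
\pi(E)+\pi(T)&\leq\pi(E\cup T)+\pi(E\cap T),\\
\pi(E\cup T)+\pi(T^{c})&\leq1+\pi(E\setminus T).
\end{align*}
Add these and use $\pi(T)+\pi(T^{c})=1$. This gives one inequality, and superadditivity gives the other.
\end{proof}

\begin{remark}
\label{rem:three}Let $X=Y=\{1,2,3\}$ and $\mu(A)=\max(|A|-1,0)/2$. Let $\nu$ be uniform and let $c$ be the discrete metric. A summand $\eta$ of $\mu$ vanishes on singletons and satisfies $\eta(X)=\eta(A)+\eta(A')$ for any two different pairs $A,A'$, because $\mu$ does. So $\eta$ is a multiple of $\mu$. By Lemma \ref{lem:split} there is only one supermodular plan, and it costs $1/2$. On the other hand $\mu\leq\nu$, so $D_{c}(\mu,\nu)=0$.
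\end{remark}

From now on $X=[0,1]$. Let $I_{1},\dots,I_{m}\subset X$ be disjoint nonempty half-open intervals with rational endpoints, and let $P_{i}$ be the uniform probability on $I_{i}$. For a function $F$ on $[0,1]^{m}$ with $F(0)=0$ put
\[
\widehat{F}(A)=F\big(P_{1}(A),\dots,P_{m}(A)\big).
\]
We say that $I_{i}$ \emph{carries} the $i$th variable, and we write $\one=(1,\dots,1)$.

\begin{definition}
A \emph{polynomial capacity} is a capacity $\widehat{\Phi}$, where $\Phi$ is a polynomial with rational coefficients. It is given to an algorithm by listing the intervals and the coefficients.

A continuous function $F$ on $[0,1]^{m}$ is \emph{admissible} if $F(0)=0$ and all its first and second forward differences along the coordinate axes, pure or mixed, are nonnegative. If $F$ and $\Phi-F$ are both admissible, then $F$ is a \emph{summand} of $\Phi$.
\end{definition}

The set functions $\widehat{F}$ are vector measure games in the sense of Aumann and Shapley \cite{AS}, and admissible functions are the nondecreasing ultramodular functions \cite{MM} that vanish at $0$. Suppose that $F$ is of class $C^{k}$ and that its partial derivatives of orders $1,\dots,k$ are nonnegative. Then $\widehat{F}$ is $k$-monotone, because its differences are integrals of derivatives of $F$ in nonnegative directions. For $k\geq2$ such an $F$ is also admissible.

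An arbitrary summand $\eta$ of $\widehat{\Phi}$ need not have the form $\widehat{F}$, but it can be averaged. Identify each $I_{i}$ affinely with the circle $\mathbb{R}/\mathbb{Z}$. For $\theta\in(\mathbb{R}/\mathbb{Z})^{m}$ and $t\in[0,1]^{m}$, let $A(\theta,t)$ be the union of the arcs $[\theta_{i},\theta_{i}+t_{i})\subset I_{i}$.

\begin{lemma}
\label{lem:avg}Let $\Phi$ be an admissible polynomial and $\eta$ a summand of $\widehat{\Phi}$. Then
\begin{equation}
|\eta(A)-\eta(A')|\leq\sum_{i}\Vert\partial_{i}\Phi\Vert_{\infty}\,P_{i}(A\bigtriangleup A'), \label{lip}
\end{equation}
and $F_{\eta}(t)=\int\eta(A(\theta,t))\,d\theta$ is a summand of $\Phi$. At a vertex $t\in\{0,1\}^{m}$ we have $F_{\eta}(t)=\eta(\bigcup_{t_{i}=1}I_{i})$. If $\eta=\widehat{F}$, then $F_{\eta}=F$.
\end{lemma}

\begin{proof}
Since $\eta$ and $\widehat{\Phi}-\eta$ are nondecreasing,
\[
|\eta(A)-\eta(A')|\leq\eta(A\cup A')-\eta(A\cap A')\leq\widehat{\Phi}(A\cup A')-\widehat{\Phi}(A\cap A').
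\]
This gives (\ref{lip}), so $\eta(A(\theta,t))$ is Lipschitz in $(\theta,t)$. Its first differences and mixed second differences in $t$ are nonnegative for every $\theta$.

For a pure second difference, let $t_{i}+h+h'\leq1$. The arcs $[\theta_{i},\theta_{i}+t_{i}+h)$ and $[\theta_{i}+h,\theta_{i}+t_{i}+h+h')$ have lengths $t_{i}+h$ and $t_{i}+h'$. Their intersection and union are arcs of lengths $t_{i}$ and $t_{i}+h+h'$. Apply supermodularity, with the other arcs unchanged, and integrate over $\theta$. Thus $F_{\eta}$ is admissible. So is $\Phi-F_{\eta}=F_{\widehat{\Phi}-\eta}$. The last two assertions are clear.
\end{proof}

Conversely, decompositions produce plans. Let $\mu=\widehat{F^{1}}+\dots+\widehat{F^{n}}$, where the $F^{j}$ are admissible and of class $C^{2}$, with $F^{j}(\one)=1/n$. Let $\nu$ be the average of the probability measures $\nu_{1},\dots,\nu_{n}$. Writing $E^{y}=\{x:(x,y)\in E\}$, put
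\begin{equation}
\pi(E)=\sum_{j=1}^{n}\int_{Y}\widehat{F^{j}}(E^{y})\,d\nu_{j}(y). \label{plan}
\end{equation}
Sections commute with unions and intersections, so $\pi\in\Pi_{\operatorname{Ch}^{\ast}}(\mu,\nu)$, and $\pi$ is $k$-monotone if all the $\widehat{F^{j}}$ are. It is continuous along monotone sequences by dominated convergence.

\begin{definition}
A \emph{machine} has two counters $a_{1},a_{2}\in\mathbb{N}=\{0,1,\dots\}$ and a finite set $\Sigma$ of states, among them $\sigma_{0}$ and $\sigma_{\ast}$. Every state $\sigma\neq\sigma_{\ast}$ has one of the following instructions, where $l\in\{1,2\}$.

\emph{Increment}: add $1$ to $a_{l}$ and go to $\sigma'$.

\emph{Test}: if $a_{l}>0$, subtract $1$ from $a_{l}$ and go to $\sigma'$; otherwise go to $\sigma''$.

\emph{Toss}: go to $\sigma'$ or to $\sigma''$, each with probability $1/2$.

\noindent A run ends when it enters the state $\sigma_{\ast}$. The \emph{halting probability} $\omega$ is the probability that the run from the configuration $\mathrm{start}=(\sigma_{0},0,0)$ reaches $\mathrm{stop}=(\sigma_{\ast},0,0)$. A function on $\Sigma\times\mathbb{N}^{2}$ is \emph{harmonic} if, at every configuration with $\sigma\neq\sigma_{\ast}$, it equals its expected value after one step.
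\end{definition}

A real number is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. Minsky's theorem \cite[Chapter 14]{Minsky} says that two counters suffice to simulate any Turing machine, an input $a$ being stored as $2^{a}$. The simulation proceeds one instruction at a time, so coin tosses carry over, and the counters can be emptied at the end. We use three consequences.

\smallskip
$(M1)$ For machines without tosses, it is undecidable whether $\omega=0$ or $\omega=1$.

$(M2)$ Every lower semicomputable number $\sup_{j}\omega_{j}\in[0,1]$ is a halting probability. Indeed, a machine can toss the binary digits of a uniform random number $u$ and halt as soon as it has verified that $u<\omega_{j}$ for some $j$.

$(M3)$ Let $E_{0},E_{1}\subset\mathbb{N}$ be disjoint recursively enumerable sets which no decidable set separates \cite[\S7.7]{Rogers}. There is a machine without tosses, with $\omega=0$, which has a state $\sigma_{1}$ such that the run from $(\sigma_{1},2^{a},0)$ reaches $\mathrm{start}$ if $a\in E_{0}$ and $\mathrm{stop}$ if $a\in E_{1}$. From $\sigma_{1}$ it searches for $a$ in both sets, and at $\sigma_{0}$ it loops forever.

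\section{The representation of linear systems by summands}

In this section we construct a polynomial whose summands are forced to solve a prescribed system.

\begin{definition}
A \emph{system} consists of finitely many unknown continuous functions $g_{v}$ of $\xi\in[0,1]^{d}$ and of conditions of two kinds.

$(a)$ For each $v$ there are sets $J_{v}'\subset J_{v}\subset\{1,\dots,d\}$. The function $g_{v}$ must be independent of $\xi_{l}$ for $l\notin J_{v}$, and affine in $\xi_{l}$ for each $l\notin J_{v}'$.

$(b)$ There are finitely many \emph{relations}, indexed by $e$, of the form
\[
\sum_{v}a_{ev}\,g_{v}=O(\beta_{e}).
\]
The $a_{ev}$ are rational, and $\beta_{e}$ is a rational polynomial, possibly zero, which is nonnegative on $[0,1]^{d}$. The relation means that the absolute value of its left side is at most a constant times $\beta_{e}$ on the whole cube.

Every unknown is assumed to occur in some relation. An unknown with $J_{v}=\emptyset$ is a \emph{scalar}, and some scalars are designated as \emph{outputs}. A solution is \emph{$K$-regular} if its components are of class $C^{2}$, their derivatives of orders $0,1,2$ are bounded by $K$, and all relations hold with the constant $K$.
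\end{definition}

Fix a system and an integer $N\geq1$. Put $N_{v}=N$ for the outputs and $N_{v}=1$ for the other unknowns. Besides $\xi$ we use \emph{control variables} in $[0,1]$: three variables $p_{e},q_{e},r_{e}$ for each relation, collected in a vector $\zeta$, and $N_{v}$ variables $z_{vj}$ for each unknown, collected in a vector $z$. Define
\begin{gather*}
\phi_{v}=\prod_{e:\,a_{ev}>0}q_{e}(p_{e}+r_{e}-p_{e}r_{e})\prod_{e:\,a_{ev}<0}r_{e}(p_{e}+q_{e}-p_{e}q_{e}),\\
S_{v}=\sum_{j}z_{vj},\qquad W_{v}=1-\prod_{j}(1-z_{vj}),\qquad\Psi_{v}=S_{v}-(1-\phi_{v})W_{v}.
\end{gather*}
These polynomials are affine in each variable. The function $\phi_{v}$ is nondecreasing, with $\phi_{v}(0)=0$ and $\phi_{v}(\one)=1$. Moreover $0\leq\Psi_{v}\leq S_{v}$, and
\begin{equation}
\frac{\partial\Psi_{v}}{\partial z_{vj}}=1-(1-\phi_{v})\prod_{j'\neq j}(1-z_{vj'}). \label{dpsi}
\end{equation}
For $g=(g_{v})$ put $L_{e}^{\pm}(g)=\sum_{v}\max(\pm a_{ev},0)\,g_{v}$ and
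\[
\Theta[g]=\sum_{v}g_{v}(\xi)\Psi_{v}+\frac{1}{2}\sum_{e}\big(L_{e}^{+}(g)+L_{e}^{-}(g)\big)\,p_{e}q_{e}r_{e}.
\]
We shall add to this the polynomial $R=K\sum_{e}\beta_{e}\,p_{e}q_{e}r_{e}+CR_{0}$, where $C$ is a large constant and
\begin{multline*}
R_{0}=\sum_{l}\xi_{l}+\sum_{l<l'}\xi_{l}\xi_{l'}+\sum_{e,l}\big((p_{e}+q_{e}+r_{e})\xi_{l}+q_{e}r_{e}\xi_{l}^{2}\big)\\
+\sum_{v}S_{v}\Big(\sum_{l\in J_{v}}\xi_{l}+\sum_{l\in J_{v}'}\xi_{l}^{2}\Big).
\end{multline*}
Notice that $R$ does not contain the variables $z_{vj}$ of the outputs.

For a control variable $t$, let $\Delta_{t}$ be the value at $t=1$ minus the value at $t=0$. Let $\zeta^{v}$ be the point at which $(p_{e},q_{e},r_{e})$ equals $(1,1,0)$, $(1,0,1)$ or $(0,0,0)$, according as $a_{ev}$ is positive, negative or zero. Then $\phi_{v}(\zeta^{v})=1$, and all the products $q_{e}r_{e}$ vanish at $\zeta^{v}$. To a function $F(z,\zeta,\xi)$ we attach, linearly, the functions
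\begin{equation}
g_{v}[F](\xi)=\Delta_{z_{v1}}F(0,\zeta^{v},\xi)-\Delta_{z_{v1}}F(0,0,\xi). \label{read}
\end{equation}
Finally, $\one_{v}$ is the point at which $z_{v1},\dots,z_{vN_{v}}$ equal $1$ and all the other variables, including $\xi$, equal $0$.

\begin{theorem}
\label{thm:sim}Let $b$ be a solution of a system whose components are rational polynomials. Suppose that $b=g^{1}+\dots+g^{n}$, where the $g^{j}$ are nonnegative $K$-regular solutions and $K$ is rational. Put
\[
F^{j}=\Theta[g^{j}]+R,\qquad\Phi=F^{1}+\dots+F^{n}=\Theta[b]+nR.
\]
There is a number $C_{\ast}$, computable from the system and $K$ and independent of $N$, such that the following hold for every rational $C\geq C_{\ast}$.

$(a)$ The functions $F^{j}$ and the rational polynomial $\Phi$ are admissible.

$(b)$ For every summand $F$ of $\Phi$, the family $g[F]$ is a nonnegative solution of the system. Moreover $g[F^{j}]=g^{j}$ and $g[\Phi]=b$.

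$(c)$ For every summand $F$ of $\Phi$ and every output $v$,
\[
F(\one_{v})=(N-1)\,g_{v}[F],\qquad F(\one)-F(\one-\one_{v})=N\,g_{v}[F].
\]
\end{theorem}

The polynomial $\Phi$ can be written down without knowing the solutions $g^{j}$. In our application they will not be computable.

\begin{proof}
$(a)$ Let $g=g^{j}$ and $T_{e}=\frac{1}{2}(L_{e}^{+}(g)+L_{e}^{-}(g))+K\beta_{e}$. The relations give $T_{e}\geq L_{e}^{\pm}(g)\geq0$. We have $F^{j}=F_{0}+CR_{0}$, where
\[
F_{0}=\sum_{v}g_{v}\Psi_{v}+\sum_{e}T_{e}\,p_{e}q_{e}r_{e}.
\]
All derivatives of $R_{0}$ are nonnegative.

Consider first the derivatives of order $1$ or $2$ in the control variables alone. By (\ref{dpsi}) and the product form of $\phi_{v}$, those of $\Psi_{v}$ are nonnegative, with two exceptions:
\[
\partial_{p_{e}}\partial_{r_{e}}\Psi_{v}\geq-q_{e}\ \text{ if }a_{ev}>0,\qquad\partial_{p_{e}}\partial_{q_{e}}\Psi_{v}\geq-r_{e}\ \text{ if }a_{ev}<0.
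\]
These are compensated, since
\[
\partial_{p_{e}}\partial_{r_{e}}F_{0}\geq q_{e}\big(T_{e}-L_{e}^{+}(g)\big)\geq0,\qquad\partial_{p_{e}}\partial_{q_{e}}F_{0}\geq r_{e}\big(T_{e}-L_{e}^{-}(g)\big)\geq0 .
\]

The remaining derivatives of $F_{0}$ of order $1$ or $2$ involve some $\xi_{l}$. The outputs are constant and do not contribute to them. They are therefore bounded by a number $C_{\ast}$ which is computable from the system and $K$ and does not depend on $N$. In addition, $\partial_{\xi_{l}}\partial_{z_{vj}}F_{0}=0$ unless $l\in J_{v}$, and we may choose $C_{\ast}$ so that
\[
\partial_{\xi_{l}}^{2}F_{0}\geq-C_{\ast}\Big(\sum_{v:\,l\in J_{v}'}S_{v}+\sum_{e}q_{e}r_{e}\Big).
\]
In each case the corresponding derivative of $CR_{0}$ makes the sum nonnegative.

$(b)$ Each first or second difference of $F$ lies between $0$ and the same difference of $\Phi$. In particular, it vanishes when that of $\Phi$ does. In the rest of the proof the control variables take only the values $0$ and $1$.

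\emph{Step 1: the form of $F$.} Fix $\xi$. By (\ref{dpsi}), $\chi=\Delta_{z_{vj}}\Psi_{v}$ is a function of the other control variables with values $0$ and $1$. It equals $0$ at the bottom vertex and $1$ at the top vertex. The difference $\Delta_{z_{vj}}\Phi$ equals $b_{v}(\xi)\chi$ plus a function of $\xi$ alone, and it is the sum of the nondecreasing functions $\Delta_{z_{vj}}F$ and $\Delta_{z_{vj}}(\Phi-F)$. Hence $\Delta_{z_{vj}}F$ takes its bottom value wherever $\chi=0$ and its top value wherever $\chi=1$. That is,
\[
\Delta_{z_{vj}}F=o_{vj}(\xi)+g_{vj}(\xi)\,\Delta_{z_{vj}}\Psi_{v},\qquad g_{vj}\geq0 .
\]
For $j\neq j'$, evaluating $\Delta_{z_{vj}}\Delta_{z_{vj'}}F$ at the bottom vertex in the two possible orders gives $g_{vj}=g_{vj'}$. By (\ref{read}), the common value is $g_{v}=g_{v}[F]$. Consequently
\begin{equation}
F(z,\zeta,\xi)=F(0,\zeta,\xi)+\sum_{v}g_{v}(\xi)\Psi_{v}+\sum_{v,j}o_{vj}(\xi)z_{vj}. \label{form}
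\end{equation}

\emph{Step 2: the conditions of the first kind.} If $l\notin J_{v}$, then $\Delta_{z_{v1}}\Phi$ does not depend on $\xi_{l}$. Hence neither does $\Delta_{z_{v1}}F$, nor $g_{v}$. Now let $l\notin J_{v}'$. At the four control vertices involved in (\ref{read}), all the products $q_{e}r_{e}$ vanish, and so do the $z$-variables of the other unknowns. At these vertices $\Phi$ is affine in $\xi_{l}$. Hence so is $F$, and so is $g_{v}$.

\emph{Step 3: the relations.} Fix $e$ and $\xi$, write $p,q,r$ for $p_{e},q_{e},r_{e}$, and set the other coordinates of $\zeta$ equal to $1$. At $z=0$ we have $\Delta_{p}\Delta_{r}\Phi|_{q=0}=0$ and $\Delta_{p}\Delta_{q}\Phi|_{r=0}=0$. The same holds for $F$. Therefore, at $z=0$,
\[
\Delta_{p}\Delta_{r}F|_{q=1}=\Delta_{p}\Delta_{q}\Delta_{r}F=\Delta_{p}\Delta_{q}F|_{r=1}.
\]
Call this number $t$. At $z=\one$, formula (\ref{form}) gives
\[
\Delta_{p}\Delta_{r}F|_{q=1}=t-L_{e}^{+}(g),\qquad\Delta_{p}\Delta_{q}F|_{r=1}=t-L_{e}^{-}(g).
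\]
The same two differences of $\Phi$ are
\[
nK\beta_{e}\mp\tfrac{1}{2}\big(L_{e}^{+}(b)-L_{e}^{-}(b)\big)=O(\beta_{e}).
\]
Thus $t-L_{e}^{\pm}(g)=O(\beta_{e})$, and by subtraction $L_{e}^{+}(g)-L_{e}^{-}(g)=O(\beta_{e})$.

The identities $g[F^{j}]=g^{j}$ and $g[\Phi]=b$ follow from (\ref{read}), because $\Delta_{z_{v1}}R$ does not depend on $\zeta$.

$(c)$ If $v$ is an output, then $\Delta_{z_{vj}}\Phi$ vanishes at the bottom control vertex, so $o_{vj}=0$. Apply (\ref{form}), using $\Psi_{v}(\one_{v})=N-1$ and $\Psi_{v}(\one)=N$.
\end{proof}

\section{The system associated to a machine}

A relation compares the unknowns at one and the same point. To move a counter we have to compare them at different points. The obvious relation $f(\xi_{1})-\widetilde{f}(\xi_{3})=O(|\theta\xi_{1}-\xi_{3}|)$ is not available, since the bound is not a polynomial, and squaring the bound would force $f$ to be constant. We therefore introduce the linear term of the Taylor expansion as a new unknown. In this section $d=4$, and $k\geq2$ is a fixed integer. Values $k>2$ are needed only in Theorem \ref{thm:k}.

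\begin{lemma}
\label{lem:link}Let $\theta\in\{1,1/2\}$. Consider unknowns $f(\xi_{1},\xi_{2})$, $\widetilde{f}(\xi_{3},\xi_{2})$, $A(\xi_{4},\xi_{2})$ and $B(\xi)$, where $B$ is affine in $\xi_{1}$ and in $\xi_{3}$, together with the relations
\begin{align*}
B-(\theta i-j)A&=O\big(|\xi_{1}-i|+|\xi_{3}-j|\big),\qquad i,j\in\{0,1\},\\
f-\widetilde{f}-B&=O\big((\xi_{1}-\xi_{4})^{2}+(\xi_{3}-\theta\xi_{4})^{2}\big).
\end{align*}
Every solution satisfies $f(\xi_{1},\xi_{2})=\widetilde{f}(\theta\xi_{1},\xi_{2})$. Conversely, if this identity holds and $\widetilde{f}$ is of class $C^{k+1}$, then
\begin{equation}
A=(\partial_{1}\widetilde{f}\,)(\theta\xi_{4},\xi_{2}),\qquad B=(\theta\xi_{1}-\xi_{3})A \label{AB}
\end{equation}
give a solution. Its $C^{k}$ norm and the constants in the relations are bounded in terms of $k$ and the $C^{k+1}$ norm of $\widetilde{f}$.
\end{lemma}

\begin{proof}
The bounds in the first four relations are polynomials on the cube, since $i,j\in\{0,1\}$. By these relations, $B$ and $(\theta\xi_{1}-\xi_{3})A$ agree for $\xi_{1},\xi_{3}\in\{0,1\}$. Both are affine in $\xi_{1}$ and in $\xi_{3}$, so they agree everywhere. Now take $\xi_{4}=\xi_{1}$ and $\xi_{3}=\theta\xi_{1}$ in the last relation. For the converse, expand $\widetilde{f}(\theta\xi_{1},\xi_{2})$ and $\widetilde{f}(\xi_{3},\xi_{2})$ by Taylor's formula at $(\theta\xi_{4},\xi_{2})$.
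\end{proof}

Put $\rho=k+2$ and
\[
\mathsf{T}_{1}G(\xi_{1},\xi_{2})=2^{\rho}G(\xi_{1}/2,\xi_{2}),\qquad\mathsf{T}_{2}G(\xi_{1},\xi_{2})=2^{\rho}G(\xi_{1},\xi_{2}/2).
\]
Given an unknown $G(\xi_{1},\xi_{2})$, introduce unknowns $\widetilde{G}(\xi_{3},\xi_{2})$ and $H(\xi_{1},\xi_{2})$. Apply Lemma \ref{lem:link} to $(G,\widetilde{G})$ with $\theta=1$ and to $(H,\widetilde{G})$ with $\theta=1/2$, each time with new unknowns $A$ and $B$. This forces $2^{\rho}H=\mathsf{T}_{1}G$. Exchanging $\xi_{1}$ and $\xi_{2}$ gives $\mathsf{T}_{2}G$. So we may use $\mathsf{T}_{1}G$ and $\mathsf{T}_{2}G$ in relations.

Now fix a machine and an integer $n\geq2$. Our system has scalars $s_{0},s_{1},\dots,s_{n}$, of which $s_{1},\dots,s_{n}$ are the outputs. It has unknowns $G_{\sigma}^{i}(\xi_{1},\xi_{2})$ for $1\leq i\leq n$ and $\sigma\in\Sigma$, each with the auxiliary unknowns and relations just described. For each $i$ and each $\sigma\neq\sigma_{\ast}$ we impose
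\begin{equation}
\begin{aligned}
&G_{\sigma}^{i}=\mathsf{T}_{l}G_{\sigma'}^{i}&&\text{for an increment,}\\
&\mathsf{T}_{l}G_{\sigma}^{i}=G_{\sigma'}^{i},\quad G_{\sigma}^{i}-G_{\sigma''}^{i}=O(1-\xi_{l})&&\text{for a test,}\\
&2G_{\sigma}^{i}=G_{\sigma'}^{i}+G_{\sigma''}^{i}&&\text{for a toss.}
\end{aligned} \label{moves}
\end{equation}
An equality is a relation with $\beta_{e}=0$. We also impose
\begin{equation}
\begin{gathered}
G_{\sigma_{0}}^{i}-s_{i}=O(2-\xi_{1}-\xi_{2}),\qquad G_{\sigma_{\ast}}^{i}-s_{0}=O(2-\xi_{1}-\xi_{2}),\\
ns_{0}=s_{1}+\dots+s_{n}.
\end{gathered} \label{ends}
\end{equation}
The functions $A$ and $B$ of Lemma \ref{lem:link} may be negative. We therefore take $A+n\Lambda s_{0}$ and $B+n\Lambda s_{0}$ as the actual unknowns, and rewrite the relations in terms of them. Here $\Lambda$ is an integer depending only on $k$, chosen in the next proof.

\begin{theorem}
\label{thm:machine}Let $\omega$ be the halting probability of the machine.

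$(a)$ For every nonnegative solution of the above system, the functions
\begin{equation}
h_{i}(\sigma,a_{1},a_{2})=2^{\rho(a_{1}+a_{2})}\,G_{\sigma}^{i}(2^{-a_{1}},2^{-a_{2}}) \label{harm}
\end{equation}
are harmonic, with $h_{i}(\mathrm{start})=s_{i}$ and $h_{i}(\mathrm{stop})=s_{0}$. Moreover $s_{i}\geq\omega s_{0}$.

$(b)$ One can compute a solution $b$ consisting of rational polynomials, with $s_{0}=\dots=s_{n}=1$, which is a sum of nonnegative solutions $g^{1},\dots,g^{n}$ having the outputs
\begin{equation}
s_{i}^{j}=\frac{\omega}{n}+(1-\omega)\delta_{ij}. \label{sij}
\end{equation}
For an integer $K$ depending only on $k$, the $g^{j}$ are $K$-regular and of class $C^{k}$, with all derivatives up to order $k$ bounded by $K$. The number $\Theta[g^{j}](\one)$ does not depend on $j$.
\end{theorem}

\begin{proof}
$(a)$ Evaluate (\ref{moves}) at $(2^{-a_{1}},2^{-a_{2}})$ and (\ref{ends}) at $(1,1)$. This gives the first assertion. It follows that $s_{i}$ is the expected value of $h_{i}$ after $T$ steps from $\mathrm{start}$, where a run that has ended stays in place. As $h_{i}\geq0$, this is at least $s_{0}$ times the probability of reaching $\mathrm{stop}$ within $T$ steps. Let $T\rightarrow\infty$.

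$(b)$ Fix a smooth function $\vartheta\geq0$, supported in $[1/2,2]$, with $\sum_{a\in\mathbb{Z}}\vartheta(2^{a}t)=1$ for $t>0$. Then $\vartheta(1)=1$, and for $t\leq1$ only the terms with $a\geq0$ contribute. For $h:\Sigma\times\mathbb{N}^{2}\rightarrow[0,1]$ put
\[
G_{\sigma}[h]=(\xi_{1}\xi_{2})^{\rho}\sum_{a_{1},a_{2}\geq0}h(\sigma,a_{1},a_{2})\,\vartheta(2^{a_{1}}\xi_{1})\,\vartheta(2^{a_{2}}\xi_{2}).
\]
At each point at most four terms contribute, and for them $2^{a_{l}}\leq2/\xi_{l}$. Hence
\[
\big|\partial_{1}^{i}\partial_{2}^{j}G_{\sigma}[h]\big|\leq\mathrm{const}\cdot\xi_{1}^{\rho-i}\xi_{2}^{\rho-j}\qquad(i+j\leq k+1),
\]
with a constant depending only on $k$. So $G_{\sigma}[h]$ is nonnegative and of class $C^{k+1}$ on the closed square, with a norm bounded independently of $h$.

Applying $\mathsf{T}_{l}$ to $G_{\sigma}[h]$ replaces $a_{l}$ by $a_{l}+1$ in the argument of $h$. On the side $\xi_{l}=1$ only the terms with $a_{l}=0$ remain. Therefore the $G_{\sigma}[h]$ satisfy (\ref{moves}) when $h$ is harmonic. The relation with $O(1-\xi_{l})$ holds because its left side is Lipschitz and vanishes for $\xi_{l}=1$.

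Let $w$ be the function which assigns to a configuration the probability of reaching $\mathrm{stop}$ from it. It is harmonic, with $w(\mathrm{start})=\omega$ and $w(\mathrm{stop})=1$. Define $g^{j}$ by
\[
G_{\sigma}^{i}=G_{\sigma}\Big[\frac{w}{n}+(1-w)\delta_{ij}\Big],\qquad s_{0}=\frac{1}{n},\qquad s_{i}=s_{i}^{j},
\]
the auxiliary functions being given by Lemma \ref{lem:link}. Then (\ref{ends}) holds too. The functions $A$ and $B$ in (\ref{AB}) are bounded by an integer $\Lambda$ depending only on $k$. Since $n\Lambda s_{0}=\Lambda$, all components of $g^{j}$ are nonnegative. The existence of $K$ follows from the same uniform bounds.

All these formulas are linear, and $G_{\sigma}[1]=(\xi_{1}\xi_{2})^{\rho}$. So $b=\sum_{j}g^{j}$ has $G_{\sigma}^{i}=(\xi_{1}\xi_{2})^{\rho}$ and $s_{0}=\dots=s_{n}=1$, and its other components are explicit rational polynomials. Finally,
\[
\Theta[g](\one)=\sum_{v}\Big(N_{v}+\frac{1}{2}\sum_{e}|a_{ev}|\Big)g_{v}(\one).
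\]
The permutations of the indices $1,\dots,n$ preserve the system and this expression, and they permute the $g^{j}$ transitively. This proves the last assertion.
\end{proof}

Combining Theorems \ref{thm:sim} and \ref{thm:machine}, we compute from the machine and the numbers $n,N,C$ an admissible polynomial $\Phi=F^{1}+\dots+F^{n}$ with
\begin{equation}
F^{j}(\one)=\Phi(\one)/n,\qquad\Phi(\one)=nN+C_{0}. \label{mass}
\end{equation}
The number $C_{0}>0$ does not depend on $N$. It is a strictly increasing affine function of $C$, with rational coefficients. For a summand $\eta$ of $\widehat{\Phi}$, we write $s_{i}[\eta]$ for the component $s_{i}$ of the solution $g[F_{\eta}]$. It is linear in $\eta$.

\section{The optimal cost and the halting probability}

We can now prove the main result. In this section $k=2$.

\begin{theorem}
\label{thm:main}There is an algorithm which, given a machine and a rational $\varepsilon\in(0,1)$, returns a supermodular polynomial capacity $\mu$ on $[0,1]$ with the following properties.

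$(a)$ $|\mu(A)-\lambda(A)|\leq\varepsilon$ for every Borel set $A$.

$(b)$ Let $\nu$ be a Borel probability measure on a compact metric space $Y$, and let $c:[0,1]\times Y\rightarrow[0,1]$ be continuous and $L$-Lipschitz in the first variable. Then
\[
\Big|V_{c}(\mu,\nu)-\omega\int c\,d(\lambda\otimes\nu)-(1-\omega)\OT_{c}(\lambda,\nu)\Big|\leq(1+L)\varepsilon,
\]
where $\omega$ is the halting probability of the machine.
\end{theorem}

\begin{proof}
Take $n\geq2/\varepsilon$, fix $C\geq C_{\ast}$, and put
\[
Z=\Phi(\one),\qquad\delta=1-\frac{n(N-1)}{Z}=\frac{n+C_{0}}{Z}.
\]
Choose $N$ so large that $\delta\leq\varepsilon/2$. Let $Q_{i}=[(i-1)/n,i/n)$ and let $X_{i}$ be its initial subinterval of length $(1-\delta)/n$. Cut $X_{i}$ into $N$ equal intervals, which carry the $z$-variables of the output $s_{i}$. The other variables are carried by intervals outside $\bigcup X_{i}$. Put $\mu=\widehat{\Phi}/Z$.

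$(a)$ Setting all variables except those of the outputs equal to zero, we see that $\Phi\geq\sum_{i=1}^{n}(S_{s_{i}}-1)$. Hence
\[
\mu(A)\geq\frac{N}{N-1}\,\lambda\Big(A\cap\bigcup X_{i}\Big)-\frac{n}{Z}\geq\lambda(A)-2\delta .
\]
It follows that also $\mu(A)\leq1-\mu(X\setminus A)\leq\lambda(A)+2\delta$.

$(b)$ \emph{A classical plan attached to a supermodular one.} Let $\pi\in\Pi_{\operatorname{Ch}^{\ast}}(\mu,\nu)$. By Lemma \ref{lem:split}, $Z\pi_{B}$ is a summand of $\widehat{\Phi}$. Put $s_{i}(B)=s_{i}[Z\pi_{B}]$. This is nonnegative and additive in $B$, and $s_{i}(Y)=1$. By Theorem \ref{thm:sim}, Theorem \ref{thm:machine}$(a)$ and (\ref{ends}),
\begin{equation}
\pi(X_{i}\times B)=\frac{1-\delta}{n}\,s_{i}(B),\qquad s_{i}\geq\omega s_{0},\qquad s_{0}=\frac{1}{n}\sum_{i=1}^{n}s_{i}. \label{si}
\end{equation}
Superadditivity gives $(1-\delta)s_{0}\leq\nu$. In particular, all the $s_{i}$ are countably additive. The measure
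\[
\gamma_{\pi}=(1-\delta)\sum_{i=1}^{n}\lambda|_{Q_{i}}\otimes s_{i}+\lambda\otimes\big(\nu-(1-\delta)s_{0}\big)
\]
has marginals $\lambda$ and $\nu$, and $\gamma_{\pi}\geq\omega\,\lambda\otimes\nu$ by (\ref{si}).

\emph{Comparison of the costs.} Let $\tau>L/n$. Partition $Y$ into finitely many Borel sets $B_{l}$, so small that $c$ differs by at most $\tau$ from $c_{il}=c(i/n,y_{l})$ on $E_{il}=X_{i}\times B_{l}$, where $y_{l}\in B_{l}$. The numbers $\pi(E_{il})$ add up to $1-\delta$. Superadditivity, applied to the set $\{c\geq t\}$ and to its complement, gives
\[
\sum_{c_{il}-\tau\geq t}\pi(E_{il})\leq\pi(\{c\geq t\})\leq\delta+\sum_{c_{il}+\tau\geq t}\pi(E_{il}).
\]
Integrate over $t\in[0,1]$, refine the partition and let $\tau\rightarrow L/n$. We obtain
\begin{equation}
-\frac{L}{n}\leq\Cost(\pi)-\frac{1-\delta}{n}\sum_{i=1}^{n}\int_{Y}c(i/n,y)\,ds_{i}(y)\leq\delta+\frac{L}{n}. \label{cost1}
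\end{equation}
Replacing $i/n$ by $x\in Q_{i}$ changes $c$ by at most $L/n$, and the last term of $\gamma_{\pi}$ has mass $\delta$. Thus
\begin{equation}
\Big|\Cost(\pi)-\int c\,d\gamma_{\pi}\Big|\leq\delta+\frac{2L}{n}\leq(1+L)\varepsilon. \label{cost2}
\end{equation}

\emph{The lower bound.} The measure $\gamma_{\pi}-\omega\,\lambda\otimes\nu$ is nonnegative, with marginals $(1-\omega)\lambda$ and $(1-\omega)\nu$. So the integral of $c$ against it is at least $(1-\omega)\OT_{c}(\lambda,\nu)$. Now use (\ref{cost2}).

\emph{The upper bound.} Let $\gamma$ be an optimal classical plan for $\lambda$ and $\nu$, and put $\nu_{j}(B)=n\gamma(Q_{j}\times B)$. By (\ref{mass}), formula (\ref{plan}) with the functions $F^{j}/Z$ defines a supermodular plan $\pi$. For this plan, (\ref{sij}) gives
\[
s_{i}=\sum_{j}s_{i}^{j}\,\nu_{j}=\omega\nu+(1-\omega)\nu_{i}.
\]
By (\ref{cost1}),
\[
\Cost(\pi)\leq\omega\int c\,d(\lambda\otimes\nu)+(1-\omega)\int c\,d\gamma+\delta+\frac{2L}{n}.
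\]
This ends the proof.
\end{proof}

\begin{corollary}
\label{cor:quad}Let $c(x,y)=|x-y|^{2}$ on $[0,1]^{2}$ and $0<\varepsilon<1/12$. No algorithm, given a supermodular polynomial capacity $\mu$ with $|\mu-\lambda|\leq\varepsilon$, distinguishes the case $V_{c}(\mu,\lambda)\leq\varepsilon$ from the case $V_{c}(\mu,\lambda)\geq1/6-\varepsilon$. In particular, no algorithm approximates $V_{c}(\mu,\lambda)$ within a fixed error smaller than $1/12$.
\end{corollary}

\begin{proof}
Here $L=2$, $\OT_{c}(\lambda,\lambda)=0$ and $\int c\,d(\lambda\otimes\lambda)=1/6$. Theorem \ref{thm:main}, applied with a rational tolerance at most $\varepsilon/3$, gives $|V_{c}(\mu,\lambda)-\omega/6|\leq\varepsilon$. Now use $(M1)$.
\end{proof}

\begin{remark}
The two cases lie at the ends of the possible range. If $|\mu-\lambda|\leq\varepsilon$, the independent plan $\pi(E)=\int\mu(E^{y})\,dy$ costs at most $1/6+\varepsilon$. So the constant answer $1/12$ errs by at most $1/12+\varepsilon$.

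The dual value $D_{c}(\mu,\lambda)$, in contrast, is computable. By the usual passage to $c$-transforms, one may take $\varphi$ to be $2$-Lipschitz with $\varphi(0)=0$, and $\psi(y)=\min_{x}(c(x,y)-\varphi(x))$. It then suffices to search a finite net of such functions $\varphi$.
\end{remark}

Even when the optimal cost is known to be small, it may be impossible to describe a good plan. Call a plan $\pi$ on $[0,1]^{2}$ \emph{computable} if some algorithm returns $\pi(A\times B)$ to any requested accuracy whenever $A$ and $B$ are finite unions of rational intervals.

\begin{theorem}
\label{thm:plans}Let $c(x,y)=|x-y|^{2}$ and $\varepsilon\in(0,1)$. There is a supermodular polynomial capacity $\mu$, with $|\mu-\lambda|\leq\varepsilon$, such that $V_{c}(\mu,\lambda)\leq\varepsilon$, while every computable plan in $\Pi_{\operatorname{Ch}^{\ast}}(\mu,\lambda)$ costs at least $1/6-\varepsilon$.
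\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main}, with a rational tolerance at most $\varepsilon/3$, to the machine of $(M3)$. As $\omega=0$, we have $V_{c}(\mu,\lambda)\leq\varepsilon$.

Let $\pi$ be a computable plan, $B$ a rational interval and $\eta=Z\pi_{B}$. By (\ref{lip}), Riemann sums compute $F_{\eta}$ at rational points to any accuracy. Let $h_{i}$ be the harmonic functions of the solution $g[F_{\eta}]$. By (\ref{read}) and (\ref{harm}), the numbers $h_{i}(\sigma_{1},2^{a},0)$ can be computed from $a$ to any accuracy. The machine has no tosses, so $h_{i}$ is constant along runs. Thus these numbers equal $s_{i}(B)$ for $a\in E_{0}$ and $s_{0}(B)$ for $a\in E_{1}$.

Suppose that $s_{i}(B)\neq s_{0}(B)$. Fix a rational number strictly between them, and an accuracy smaller than its distance to either. Comparing the approximations with this rational defines a decidable set that separates $E_{0}$ from $E_{1}$, which is impossible. Hence the measures $s_{i}$ all equal $s_{0}$, and $\gamma_{\pi}=\lambda\otimes\lambda$. The conclusion follows from (\ref{cost2}).
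\end{proof}

\section{The exact value of the duality gap}

In this section the target and the cost are fixed. Let $Y$ consist of the points $y_{1}=0$ and $y_{2}=1$, let $\nu_{0}$ be the uniform probability on $Y$, and let
\[
c_{0}(x,y)=\min\big\{1,\max\{5|x-y|-1,0\}\big\}.
\]
We write $V(\mu)=V_{c_{0}}(\mu,\nu_{0})$ and $D(\mu)=D_{c_{0}}(\mu,\nu_{0})$. Put
\[
X_{1}=[0,1/5),\qquad X_{0}=[2/5,3/5),\qquad X_{2}=[4/5,1),
\]
and $\nabla_{j}\eta=\eta(X)-\eta(X\setminus X_{j})$ for $j=1,2$. By Lemma \ref{lem:split}, the supermodular plans correspond to the decompositions $\mu=\eta_{1}+\eta_{2}$ into summands of mass $1/2$, through $\eta_{j}(A)=\pi(A\times\{y_{j}\})$. Under this correspondence,
\begin{equation}
\Cost(\pi)=\sum_{j=1}^{2}(C)\int_{X}c_{0}(x,y_{j})\,d\eta_{j}(x). \label{coin}
\end{equation}

\begin{lemma}
\label{lem:gap}Let $\mu$ be a supermodular polynomial capacity whose intervals lie in $X_{0}\cup X_{1}\cup X_{2}$. Suppose that no monomial contains both a variable carried in $X_{1}$ and a variable carried in $X_{2}$, and that $\nabla_{1}\mu=\nabla_{2}\mu$. Then $D(\mu)=\mu(X_{0})=1-2\nabla_{1}\mu$, and every supermodular plan satisfies
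\[
\Cost(\pi)=D(\mu)+\nabla_{1}\eta_{2}+\nabla_{2}\eta_{1}.
\]
\end{lemma}

\begin{proof}
By (\ref{lip}) we may ignore the points outside $X_{0}\cup X_{1}\cup X_{2}$. Put $\kappa=\mu(X_{0})$. The assumption on the monomials gives $\kappa=1-\nabla_{1}\mu-\nabla_{2}\mu$. The function $c_{0}(\cdot,y_{j})$ equals $0$ on $X_{j}$ and $1$ on the other two sets. Hence
\[
\Cost(\pi)=\eta_{1}(X\setminus X_{1})+\eta_{2}(X\setminus X_{2})=1-\nabla_{1}\eta_{1}-\nabla_{2}\eta_{2}=\kappa+\nabla_{1}\eta_{2}+\nabla_{2}\eta_{1}.
\]

The pair $\varphi=\min_{j}c_{0}(\cdot,y_{j})$, $\psi=0$ shows that $D(\mu)\geq\kappa$. Conversely, let $(\varphi,\psi)$ be feasible. Moving a constant from $\psi$ to $\varphi$, we may assume $\psi(y_{1})+\psi(y_{2})=0$. Then $\varphi$ is at most the step function with the values $1,-\psi(y_{1}),-\psi(y_{2})$ on $X_{0},X_{1},X_{2}$. Give these three sets the probabilities $\kappa,\nabla_{1}\mu,\nabla_{2}\mu$. The resulting measure agrees with $\mu$ on the unions that contain $X_{0}$, and by superadditivity it dominates $\mu$ on the other unions. So
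\[
(C)\int\varphi\,d\mu\leq\kappa-\psi(y_{1})\nabla_{1}\mu-\psi(y_{2})\nabla_{2}\mu=\kappa .
\]
Thus $D(\mu)=\kappa$.
\end{proof}

\begin{theorem}
\label{thm:exact}From a machine with halting probability $\omega$ and a rational $\kappa\in(0,1)$, one can compute a supermodular polynomial capacity $\mu$ such that
\[
D(\mu)=\kappa\qquad\text{and}\qquad V(\mu)=\kappa+\frac{1-\kappa}{2}\,\omega .
\]
\end{theorem}

\begin{proof}
Take $n=k=2$. By (\ref{mass}), we can first choose $N$ large and then increase $C$ so that $Z=\Phi(\one)$ satisfies $2N/Z=1-\kappa$. Let the $z$-variables of $s_{1}$ be carried in $X_{1}$, those of $s_{2}$ in $X_{2}$, and all other variables in $X_{0}$. Put $\mu=\widehat{\Phi}/Z$.

By Theorem \ref{thm:sim}$(c)$, every summand $\eta$ of $\mu$ satisfies $\nabla_{j}\eta=(N/Z)\,s_{j}[Z\eta]$. In particular $\nabla_{1}\mu=\nabla_{2}\mu=N/Z$, so Lemma \ref{lem:gap} applies and $D(\mu)=\kappa$. By Theorem \ref{thm:machine}$(a)$, every plan satisfies
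\[
\Cost(\pi)-\kappa=\frac{N}{Z}\big(s_{1}[Z\eta_{2}]+s_{2}[Z\eta_{1}]\big)\geq\frac{N}{Z}\,\omega\big(s_{0}[Z\eta_{2}]+s_{0}[Z\eta_{1}]\big)=\frac{N}{Z}\,\omega .
\]
Equality holds for $\eta_{j}=\widehat{F^{j}}/Z$, since $s_{1}^{2}=s_{2}^{1}=\omega/2$.
\end{proof}

\begin{theorem}
\label{thm:values}A number $\alpha\in[0,1]$ equals $V(\mu)$ for some supermodular polynomial capacity $\mu$ if and only if $\alpha$ is lower semicomputable.
\end{theorem}

\begin{proof}
The values $0$ and $1$ are given by the uniform probabilities on $X_{1}\cup X_{2}$ and on $X_{0}$. Let $\alpha\in(0,1)$ be lower semicomputable. Choose a rational $\kappa\in(0,\alpha)$ such that $\omega=2(\alpha-\kappa)/(1-\kappa)\leq1$. This number is lower semicomputable, so $(M2)$ and Theorem \ref{thm:exact} give $\mu$ with $V(\mu)=\alpha$.

Conversely, fix $\mu$. Let $\mathcal{A}_{l}$ be the algebra generated by the partition of $X$ into $2^{l}$ equal intervals. For $l\geq1$, let $c_{l}(\cdot,y_{j})$ be the step function given by the infimum of $c_{0}(\cdot,y_{j})$ on each of them. Then $c_{l}$ increases uniformly to $c_{0}$. Let $V_{l}$ be the minimum of (\ref{coin}), with $c_{l}$ in place of $c_{0}$, over the decompositions of $\mu|_{\mathcal{A}_{l}}$ into two $2$-monotone functions of mass $1/2$. This is a finite linear program with rational data. So $(V_{l})$ is a computable sequence of rationals, and $V_{l}\leq V(\mu)$.

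Take a minimizer for each $l$, and pass to a subsequence which converges at every set of $\bigcup_{l}\mathcal{A}_{l}$. The limits $\eta_{1},\eta_{2}$ are $2$-monotone on this algebra and add up to $\mu$, so they satisfy (\ref{lip}). The algebra is dense among the Borel sets for the distance $\lambda(A\bigtriangleup A')$, and unions and intersections are continuous for this distance. Hence $\eta_{1}$ and $\eta_{2}$ extend to summands of $\mu$ and define a plan $\pi$. For each fixed $i$, its cost for $c_{i}$ is at most $\sup_{l}V_{l}$, because $c_{i}\leq c_{l}$ for $l\geq i$. Letting $i\rightarrow\infty$ gives $V(\mu)\leq\Cost(\pi)\leq\sup_{l}V_{l}$.
\end{proof}

For example, Chaitin's constant \cite{Chaitin} is the optimal cost of transporting a certain polynomial capacity to a fair coin.

One might hope to recover a tractable problem by asking more than supermodularity of both the source and the plans. For a $k$-monotone $\mu$, let $V^{(k)}(\mu)$ be the infimum of the cost $c_{0}$ over the $k$-monotone plans for $\mu$ and $\nu_{0}$. Such plans exist, since one may take $\eta_{1}=\eta_{2}=\mu/2$.

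\begin{theorem}
\label{thm:k}Let $2\leq k<\infty$. No algorithm decides, for a given $k$-monotone polynomial capacity $\mu$, whether $V^{(k)}(\mu)=D(\mu)$. No algorithm computes $V^{(k)}(\mu)$ to a requested accuracy.
\end{theorem}

\begin{proof}
For $k=2$ use Theorem \ref{thm:exact} and $(M1)$. Let $k\geq3$. Given a machine without tosses, construct $\Phi=F^{1}+F^{2}$ as in Section 4 with this $k$, with $n=2$ and $N=1$. Write $z_{1},z_{2}$ for the variables of the two outputs. Add variables $u_{1},\dots,u_{k-2}$ and put $U=u_{1}\cdots u_{k-2}$.

Let $R_{j}$ be the sum of all the monomials of degrees $1,\dots,k$, in all the variables, that are divisible neither by $U$ nor by $z_{3-j}$. By Theorem \ref{thm:machine}$(b)$ we can compute an integer $C'$ which bounds the derivatives of $U\Phi$, $UF^{1}$ and $UF^{2}$ up to order $k$. Put
\[
\Phi'=U\Phi+C'(R_{1}+R_{2}),\qquad Z=\Phi'(\one),\qquad\mu=\widehat{\Phi'}/Z,
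\]
where $z_{j}$ is carried by $X_{j}$ and the other variables are carried in $X_{0}$.

We claim that every derivative $\partial^{\alpha}\Phi'$ with $1\leq|\alpha|\leq k$ is nonnegative. Consider the monomial with exponent $\alpha$. If it is divisible by $U$, then $\partial^{\alpha}(U\Phi)$ is zero or a derivative of $\Phi$ of order at most $2$, and so is nonnegative. If it is divisible by $z_{1}z_{2}$, then $\partial^{\alpha}(U\Phi)=0$. Otherwise it occurs in $R_{1}$ or $R_{2}$, and contributes at least $C'$. So $\mu$ is $k$-monotone. It satisfies the assumptions of Lemma \ref{lem:gap}, since $R_{1}+R_{2}$ is symmetric in $z_{1},z_{2}$ and has no monomial divisible by $z_{1}z_{2}$.

Suppose that $\omega=0$. By (\ref{sij}), $F^{j}$ does not depend on $z_{3-j}$. The same argument, with $z_{3-j}$ in place of $z_{1}z_{2}$, shows that $UF^{j}+C'R_{j}$ has nonnegative derivatives of orders $1,\dots,k$. These two functions have the same value at $\one$. After division by $Z$ they define a $k$-monotone plan with $\nabla_{1}\eta_{2}=\nabla_{2}\eta_{1}=0$. Hence $V^{(k)}(\mu)=D(\mu)$.

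Suppose that $\omega=1$, and take any $k$-monotone plan. Let $H_{i}$ carry $u_{i}$, put $H=\bigcup H_{i}$, and define
\[
\eta_{j}'(A)=Z\,\Delta_{H_{1}}\cdots\Delta_{H_{k-2}}\eta_{j}(A\setminus H).
\]
Since $\eta_{j}$ is $k$-monotone, $\eta_{j}'$ is nonnegative, nondecreasing and supermodular. The iterated difference annihilates $R_{1}$ and $R_{2}$, so $\eta_{1}'+\eta_{2}'=\widehat{\Phi}$. Thus both functions vanish at $\emptyset$ and are summands of $\widehat{\Phi}$. Next, $\nabla_{i}\eta_{j}'\leq Z\,\nabla_{i}\eta_{j}$. To see this, expand the operators $\Delta_{H_{1}},\dots,\Delta_{H_{k-2}}$ one at a time, and each time drop the subtracted term, which is a nonnegative difference of lower order. Therefore
\[
Z(\nabla_{1}\eta_{2}+\nabla_{2}\eta_{1})\geq s_{1}[\eta_{2}']+s_{2}[\eta_{1}']\geq s_{0}[\eta_{2}']+s_{0}[\eta_{1}']=1,
\]
and $V^{(k)}(\mu)\geq D(\mu)+1/Z$.

The rational numbers $Z$ and $D(\mu)=\mu(X_{0})$ can be computed from the machine. So both assertions follow from $(M1)$.
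\end{proof}

\begin{remark}
The restriction $k<\infty$ is necessary, by the usual passage to random sets (compare \cite{LPV}). If a polynomial capacity $\mu$ is $k$-monotone for all $k$, then its coefficients are nonnegative. So $\mu(A)=\Pr(\mathbf{K}\subset A)$ for a random nonempty finite set $\mathbf{K}$. Let $\nu$ be a probability measure and $c$ a continuous cost. Couple $\mathbf{K}$ with a point $\mathbf{y}$ of law $\nu$, optimally for the cost $\min_{x\in\mathbf{K}}c(x,\mathbf{y})$. The plan $\pi(E)=\Pr(\mathbf{K}\times\{\mathbf{y}\}\subset E)$ is $k$-monotone for all $k$. Since $(C)\int\varphi\,d\mu$ is the expectation of $\min_{\mathbf{K}}\varphi$, the classical duality theorem gives $\Cost(\pi)=D_{c}(\mu,\nu)$.
\end{remark}

\begin{remark}
On finite spaces the problem is a finite linear program, so an infinite space is needed for these results. The degree of our polynomials and the number of intervals depend on the machine and on the requested accuracy. We do not know whether the optimal cost is computable for a single distorted probability $u(\lambda)$, with $u$ a convex rational polynomial.
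\end{remark}

\end{document}
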